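\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times,hyperref}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\step}{step}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\td}{\theta^\dagger}
\newcommand{\K}{\mathcal K}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Uc}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\TT}{\mathscr T}

\title{Self-Stabilization over Long Horizons\\ and with Many Unstable Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

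\begin{abstract}
At the edge of stability, gradient descent appears to descend the loss under the constraint that the sharpness is at most $2/\eta$. Damian, Nichani and Lee proved this for $O(\epsilon^{-1})$ steps, where $\epsilon$ is a small parameter measuring progressive sharpening. They assumed that only one eigenvalue is unstable and that the predicted oscillation never becomes small. The constrained dynamics need order $\epsilon^{-2}$ steps to travel a constant distance, and their description on that time scale, the \emph{central flow}, has been derived only heuristically or formally.

We prove two coupling theorems on the time scale $\epsilon^{-2}$. The first contains the theorem of Damian et al.\ and extends its horizon to the optimal order $\epsilon^{-2}$ when their coefficients drift slowly. The lower bound on the oscillation becomes a conclusion. The second concerns sharp valleys $L=g+\epsilon^2h$. For almost every learning rate, gradient descent with a perturbation of size $\sigma\le\epsilon^4$ converges to the central flow if $\epsilon^2\log(1/\sigma)\to0$, with any number of eigenvalues entering and leaving the edge. The sharpness exceeds $2/\eta$ by at most $O(\epsilon\sqrt{\log(1/\sigma)})$. Both this bound and the condition on $\log(1/\sigma)$ are optimal.
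\end{abstract}

\section{Introduction}

\subsection{The Constrained Trajectory}

On a quadratic loss, gradient descent $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$ is unstable once the sharpness $S(\theta):=\lambda_{\max}(\nabla^2L(\theta))$ passes $2/\eta$. On neural networks the sharpness climbs to this threshold and stays near it while training continues \citep{cohen21}. Damian, Nichani and Lee \citep{dnl} explained this by \emph{self-stabilization}: an oscillation along the top eigenvector $u(\theta)$ of the Hessian creates a drift along $-\nabla S$. They compared gradient descent with the following process.

\begin{definition}[Constrained Trajectory \citep{dnl}]
Let $\mathcal M:=\{\theta: S(\theta)\le2/\eta,\ \nabla L(\theta)\cdot u(\theta)=0\}$. Set $\td_0:=\mathrm{proj}_{\mathcal M}(\theta_0)$ and $\td_{t+1}:=\mathrm{proj}_{\mathcal M}(\td_t-\eta\nabla L(\td_t))$.
\end{definition}

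Their main theorem predicts $\theta_t-\td_t$ to leading order in a small parameter $\epsilon$. They left two limitations as open problems.

\paragraph{The Horizon} In natural units the oscillation has size $\epsilon$ and $\td_t$ moves by $O(\epsilon^2)$ per step. The theorem covers $O(\epsilon^{-1})$ steps, so $\td_t$ only travels a distance comparable to the oscillation. The theorem also assumes that the predicted oscillation stays bounded below throughout.

\paragraph{The Number of Eigenvalues} The theorem allows one eigenvalue near $2/\eta$. In practice several reach the threshold, and $S$ is then not differentiable.

Cohen et al.\ \citep{central} proposed a model without these limitations, the central flow, and supported it with experiments. Berthier \citep{berthier} identified a regime in which it should be the limit of gradient descent. His derivation is formal, and it assumes that a limit exists and has sharpness at most $2/\eta$.

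\subsection{Self-Stabilization as Contraction}

Our starting point is that, to leading order, self-stabilization never increases a certain weighted distance to \emph{any} stable point. This statement involves no eigenvectors, so it is unaffected when eigenvalues collide. It also lets us bound the oscillation without tracking its phase.

We make three contributions. First, we extend the coupling of \citep{dnl} for noiseless gradient descent from $O(\epsilon^{-1})$ to $\Theta(\epsilon^{-2})$ steps (Theorem~\ref{thm:one}). Second, in Berthier's regime we prove convergence to the central flow for any number of unstable eigenvalues, in the presence of a perturbation that may be almost exponentially small (Theorem~\ref{thm:many}). It follows that, when the stable set is compact, most iterates are near KKT points of the constrained problem (Corollary~\ref{cor:kkt}). Third, we show that the horizon of the first theorem and the sharpness bound of the second are optimal, and that the second is false without the perturbation (Section~\ref{sec:examples}).

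\section{Related Work}

The closest rigorous result is Theorem~1 of Damian et al.\ \citep{dnl}, whose approach Liao et al.\ \citep{liao} adapt to SGD. Arora et al.\ \citep{arora} obtain limiting flows near a manifold of minimizers for normalized gradient descent. Lyu et al.\ \citep{lyu} do so for scale-invariant losses with weight decay, by controlling an energy over many cycles. Both assume a simple top eigenvalue. MacDonald and Vidal \citep{macdonald} and Gan \citep{gan} analyze large steps near a manifold of exact minimizers, where no gradient along the manifold keeps raising the sharpness.

The central flow is due to Cohen et al.\ \citep{central}. Berthier \citep{berthier} derives it for linear valleys by the method of multiple scales and presents his results as conjectures. Theorem~\ref{thm:many} proves the convergence conjectured in his Section~3 for perturbed gradient descent. It allows curved valleys, and it proves that the limit exists and is stable. Rod flow \citep{rod,unify} and edge flow \citep{marion} are models that also resolve individual cycles.

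Berthier notes that the central flow can fail in special examples. Regis and Chewi \citep{unify} observe that rounding errors set the onset of self-stabilization, and both they and Marion \citep{marion} put a noise floor in their models. Itin \citep{itin} studies how the overshoot depends on noise. The underlying effect is the classical delay of a slowly swept bifurcation \citep{baesens}, and Proposition~\ref{prop:delay} is a quantitative instance of it.

Several of our tools are borrowed. The logarithmic potential and the cancellation of odd terms over two steps come from \citep{dnl}. Our quadratic energy is analogous to the usual one for saddle point dynamics, and a descent--ascent view of the edge of stability appears in \citep{unify}. Bounding path length through an interior point is standard for Fej\'er monotone sequences \citep{bauschke} and reflected processes \citep{tanaka}, and our tracking estimate follows the pattern of \citep{tanaka}. Lemma~\ref{lem:escape} adapts the two-trajectory argument of Jin et al.\ \citep{jin} for escaping saddle points.

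\section{Setup}

\subsection{General Losses}\label{sec:general}

Let $\rho_3:=\sup\norm{\nabla^3L}_{op}$. Replacing $L(\theta)$ by $\eta^3\rho_3^2L(\theta/(\eta\rho_3))$ makes $\eta=\rho_3=1$ and preserves the parameter $\epsilon$ of \citep{dnl}, so in this setting we take $\eta=1$. Let $\nabla L_t,H_t,T_t,u_t$ be the gradient, Hessian, third derivative and top eigenvector at $\td_t$, with signs chosen so that $u_t\cdot u_{t+1}\ge0$. Let $P_t^\perp:=I-u_tu_t^\top$, $\nabla S_t:=T_t(u_t,u_t)$ and $\nabla S_t^\perp:=P_t^\perp\nabla S_t$. Following \citep{dnl}, put
\[
\alpha_t:=-\nabla L_t\cdot\nabla S_t,\qquad \delta_t^2:=\frac{2\alpha_t}{\norm{\nabla S_t^\perp}^2},\qquad \epsilon:=\sup_t\sqrt{\alpha_t},\qquad\delta:=\sup_t\delta_t .
\]
We collect their Assumptions 1--4 under one constant $K\ge1$.

\begin{assumption}[Smoothness, Eigengap and Sharpening]\label{as:dnl}
$\nabla^3L$ is bounded by $K$ and is $K$-Lipschitz, $S(\td_0)=2$, and for all $t$ considered,
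$\lambda_2(H_t)\le2-1/K$, $\norm{\nabla S_t^\perp}\ge1/K$ and $\alpha_t\ge\norm{\nabla L_t}/K>0$.
\end{assumption}

In particular $\norm{\nabla L_t}=O(\epsilon^2)$ and $\delta=\Theta(\epsilon)$.

\subsection{Sharp Valleys}\label{sec:valley}

The second setting is that of \citep{berthier}, except that the valley may be curved.

\begin{assumption}[Sharp Valley]\label{as:valley}
$L=g+\epsilon^2h$, where $0<\epsilon\le1/2$ and $g,h\in C^\infty(\mathbb R^d)$ are fixed. There is a smooth embedded submanifold $\Gamma$ such that at each $z\in\Gamma$ we have $g(z)=0$, $\nabla g(z)=0$ and $\nabla^2g(z)\succeq0$, and the kernel of $\nabla^2g(z)$ is the tangent space of $\Gamma$.
\end{assumption}

An example is least squares for a smooth model with weight decay $\epsilon^2$, where $\Gamma$ is the set of interpolating parameters at which the Jacobian is surjective. For $z\in\Gamma$, let $P_z$ be the tangent projection, $H(z):=\nabla^2g(z)$, $T_z:=\nabla^3g(z)$ and $f(z):=P_z\nabla h(z)$. The \emph{stable valley} is
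\[
\K:=\{z\in\Gamma: D(z)\succeq0\},\qquad\text{where } D(z):=(2/\eta)I-H(z).
\]
A \emph{multiplier} at $z\in\K$ is a matrix $\Sigma\succeq0$ with $D(z)\Sigma=0$. We call $z$ a \emph{KKT point} of $\min_\K h$ if $f(z)+\frac12P_zT_z[\Sigma]=0$ for some multiplier.

\begin{definition}[Central Flow \citep{central,berthier}]
A central flow is a Lipschitz curve $p$ in $\K$ such that, for almost every $\tau$, there is a multiplier $\Sigma(\tau)$ at $p(\tau)$ with
\begin{equation}\label{eq:flow}
\dot p=-\eta\big(f(p)+\tfrac12P_pT_p[\Sigma]\big).
\end{equation}
\end{definition}

We call $\eta$ \emph{regular} if $P_zT_z[\Sigma]\ne0$ for every $z\in\K$ and every nonzero multiplier at $z$. This excludes very few learning rates.

\begin{lemma}\label{lem:sard}
Under Assumption~\ref{as:valley}, almost every $\eta>0$ is regular.
\end{lemma}

In this setting we study
\begin{equation}\label{eq:pgd}
\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\sigma\zeta_t,\qquad 0\le\sigma\le\epsilon^4,
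\end{equation}
where the $\zeta_t$ are independent and uniform on the unit ball. The errors are governed by
\[
\gamma:=\epsilon\sqrt{\log(1/\sigma)}\ \ge\ \epsilon .
\]
If $\sigma$ is a power of $\epsilon$, then $\gamma=\Theta(\epsilon\sqrt{\log(1/\epsilon)})$. Near $\Gamma$ we write $\theta_t=z_t+x_t$, where $z_t=\pi(\theta_t)$ is the nearest point of $\Gamma$ and the normal vector $x_t$ is the oscillation.

\section{The Contraction Property of Self-Stabilization}

This section is motivation and is not used in the proofs. Take $\eta=1$, a linear valley and an affine $H$. After the sign flips of $x$ are removed, a cubic expansion suggests the system
\[
\dot x=-D(z)x,\qquad \dot z=-\epsilon^2f(z)-\tfrac12PT(x,x).
\]
For any fixed $p\in\Gamma$ we have $T(z-p,x,x)=x^\top(D(p)-D(z))x$, and hence
\begin{equation}\label{eq:heur}
\frac{d}{dt}\Big(\norm{z-p}^2+\tfrac12\norm x^2\Big)=-x^\top D(p)x-2\epsilon^2\ip{z-p,f(z)} .
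\end{equation}
The Hessian at the current point has cancelled. If $p$ is stable, the first term on the right is nonpositive however unstable $z$ is. Suppose the iterate is within $r$ of $\K$. We follow it for $r/\epsilon^2$ steps.

\paragraph{Stage 1: A Bounded Budget} Choose a nearby $p$ with $D(p)\succeq rI$. By \eqref{eq:heur}, the iterate stays within $O(r)$ of $p$, and $\sum_t\norm{x_t}^2=O(r)$.

\paragraph{Stage 2: A Quiet Block} Cut this period into many blocks. One of them uses a small share of the budget, so during it the iterate moves much less than $r$.

\paragraph{Stage 3: Return} If the sharpness in that block exceeded $2$ by a fixed fraction of $r$, the perturbation would push the iterate away in $O(\log(1/\sigma)/r)$ steps. This is shorter than a block when $r\gg\gamma$. So the quiet block is again within $r$ of $\K$, and the argument can be repeated with no loss.

\paragraph{Stage 4: Tracking} Let $p$ move along the central flow. Its motion cancels the last term of \eqref{eq:heur}, up to an error proportional to the constraint violation, which is now $O(\gamma)$.

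\section{Theoretical Results}

\subsection{Coupling Theorem for One Unstable Eigenvalue}

In the setting of Section~\ref{sec:general}, let $v_t:=\theta_t-\td_t$ and $x_t:=u_t\cdot v_t$. The predicted dynamics of \citep{dnl} are $v^\star_{t+1}=\step_t(v^\star_t)$, where, with $x=u_t\cdot v$ and $y=\nabla S_t^\perp\cdot v$,
\[
\step_t(v):=P_{t+1}^\perp\Big[(I-H_t)P_t^\perp v+\tfrac12(\delta_t^2-x^2)\nabla S_t^\perp\Big]-(1+y)x\,u_{t+1}.
\]
Let $\mu_t:=\max(0,-\lambda_{\min}(H_t))$. Their Assumption 5 includes $\mu_t=O(\epsilon)$ and
\begin{equation}\label{eq:nw}
\norm{T_t(w,w')}\le K\epsilon\quad\text{for all unit } w,w'\perp u_t .
\end{equation}
For the long horizon we need less than \eqref{eq:nw}.

\begin{assumption}\label{as:weak}
$\mu_t\le K\epsilon$, and $|T_t(w,w,w)|\le K(\epsilon+\norm{H_tw})$ for all unit $w\perp u_t$.
\end{assumption}

\begin{definition}[Drift]
$\Lambda(\TT)$ is the infimum of $\sum_{t<\TT}\omega_t$ over positive sequences $(b_t)$ with $b_0=\delta^2$, where
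\[
\omega_t:=\mu_t+|\log(b_{t+1}/b_t)|+\epsilon^{-1}|b_t-\delta_t^2| .
\]
\end{definition}

The drift depends only on the constrained trajectory. Taking $b_t\equiv\delta^2$ gives $\Lambda(\TT)=O(\epsilon\TT)$, so the drift is automatically bounded on the horizon of \citep{dnl}. Taking $b_t=\delta_t^2$ for $t\ge1$ shows that it stays bounded for $\epsilon^{-2}$ steps if $\mu_t=O(\epsilon^2)$, $\delta_0=\Theta(\delta)$, and $\log\delta_t$ has bounded total variation.

\begin{theorem}\label{thm:one}
There are $c,C,\epsilon_0>0$, depending only on $K$, with the following property. Let Assumptions~\ref{as:dnl} and~\ref{as:weak} hold for $t\le\TT$, where $\epsilon\le\epsilon_0$, $\TT\le c\,\epsilon^{-2}$ and $\Lambda(\TT)<K$. Run noiseless gradient descent with $\norm{v_0}\le K\delta$ and $|x_0|\ge\delta/K$. Then for all $t\le\TT$,
\[
\norm{\theta_t-\td_t}\le C\delta,\qquad |x_t|\ge\delta/C,\qquad |S(\theta_t)-2|\le C\epsilon .
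\]
If \eqref{eq:nw} also holds, start the predicted dynamics from $v_s^\star=v_s$ at any time $s\le\TT$. Then for $s\le t\le\min(\TT,s+K/\epsilon)$,
\begin{align*}
L(\theta_t)&=L(\td_t)+\tfrac12v_t^{\star\top}H_tv_t^\star+O(\epsilon\delta^2),\tag{Loss}\\
S(\theta_t)&=2+\nabla S_t\cdot v_t^\star+O(\epsilon^2),\tag{Sharpness}\\
\theta_t&=\td_t+v_t^\star+O(\epsilon\delta).\tag{Deviation}
\end{align*}
\end{theorem}

The case $s=0$, $\TT=O(\epsilon^{-1})$ gives Theorem~1 of \citep{dnl}. The condition $\norm{v_0}=O(\delta)$ is implicit in their proof, and the remaining part of their Assumption~5 reduces our quadratic term to $(u_t\cdot v_t^\star)^2$.

\subsection{Coupling Theorem for Any Number of Unstable Eigenvalues}

We turn to the setting of Section~\ref{sec:valley}. The next condition is needed only for the better of two rates.

\begin{definition}\label{def:nondeg}
A central flow is \emph{nondegenerate} if $\ker D(p(\tau))$ has constant dimension $k\ge1$, the map $X\mapsto P_pT_p[X]$ is injective on symmetric matrices with range in that kernel for every $\tau$, and the restriction of $\Sigma(\tau)$ to that kernel is uniformly positive definite.
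\end{definition}

\begin{theorem}\label{thm:many}
Let Assumption~\ref{as:valley} hold and let $\eta$ be regular. For every compact $\Cc\subset\K$ and all $\bar\tau,K>0$ there are $C,\gamma_0>0$, independent of $\epsilon$ and $\sigma$, with the following property. Let $\gamma\le\gamma_0$, let $p:[0,\bar\tau]\to\Cc$ be a central flow, and let $\norm{\theta_0-p(0)}\le K\gamma$. With probability at least $1-\sigma$, the iterates \eqref{eq:pgd} satisfy, for all $t\le\bar\tau\epsilon^{-2}$,
\begin{align*}
\dist(\theta_t,\K)&\le C\gamma,\tag{Stability}\\
S(\theta_t)&\le2/\eta+C\gamma,\tag{Sharpness}\\
\norm{\theta_t-p(\epsilon^2t)}&\le C\sqrt\gamma.\tag{Deviation}
\end{align*}
If $p$ is nondegenerate, the last bound improves to $C\gamma$, with $C$ and $\gamma_0$ also depending on $p$.
\end{theorem}

The time $\bar\tau$ is arbitrary. The three displayed bounds need no gap below the top eigenvalue, no progressive sharpening and no initial oscillation. They cover the stable phase, the arrival at the edge, and all later arrivals and departures of eigenvalues. The multiplier also predicts the oscillation and its cost in loss.

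\begin{corollary}[Covariance and Loss]\label{cor:cov}
Fix $p$ and take a sequence of runs with $\gamma\to0$, each in the event of Theorem~\ref{thm:many}. There are a subsequence and multipliers $\Sigma(\tau)$ satisfying \eqref{eq:flow} such that, with $t=\lfloor\tau/\epsilon^2\rfloor$,
\[
\epsilon^{-2}x_tx_t^\top\to\Sigma(\tau),\qquad \epsilon^{-2}L(\theta_t)\to h(p(\tau))+\tr\Sigma(\tau)/\eta,
\]
after integration over any interval of $\tau$.
\end{corollary}

\begin{corollary}[KKT Points]\label{cor:kkt}
Let $\eta$ be regular and $\K$ compact. For every $\varrho>0$ there are $\bar\tau,\gamma_0>0$ with the following property. If $\dist(\theta_0,\K)\le\gamma\le\gamma_0$ and $\bar\tau\epsilon^{-2}\le\TT\le1/\sigma$, then with probability at least $1-\sigma$, all but $\varrho\TT$ of the first $\TT$ iterates are within $\varrho$ of a KKT point.
\end{corollary}

\section{Examples}\label{sec:examples}

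Two losses on $\mathbb R^2$, both with $\eta=1$, show the limits of these theorems. They are analyzed in Appendix~\ref{sec:toy}.

\begin{proposition}\label{prop:delay}
Let $g=\frac12(1+y^2)x^2$ and $h=-y$, so that $\K=\{0\}\times[-1,1]$ and $\eta$ is regular. Let $\epsilon$ be small, $\norm{\theta_0}\le\epsilon/2$, and $\chi:=\frac1{10}\min(1,\gamma)$, where $\gamma=\infty$ if $\sigma=0$. For every realization of \eqref{eq:pgd} there is $t\le3\epsilon^{-2}$ with $\dist(\theta_t,\K)\ge\chi$ and $S(\theta_t)\ge2+2\chi$.
\end{proposition}

So the first two bounds of Theorem~\ref{thm:many} are optimal. For this loss, as $\epsilon\to0$, the iterates converge to the central flow uniformly on $[0,3]$ if and only if $\gamma\to0$.

\begin{proposition}\label{prop:horizon}
Let $L=\frac12(2+y)x^2+\frac14x^4+\frac12y^2-\epsilon^2y$ on the unit ball, extended with bounded third and fourth derivatives, and let $\theta_0=(\epsilon,0)$ with $\epsilon$ small. Then Assumptions~\ref{as:dnl} and~\ref{as:weak} and \eqref{eq:nw} hold with an absolute $K$, and $\Lambda\equiv0$. However, $\norm{\theta_t-\td_t}>1/2$ for some $t\le2\epsilon^{-2}$.
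\end{proposition}

So the horizon of Theorem~\ref{thm:one} is optimal up to the value of $c$.

\section{Discussion}

\paragraph{The Role of the Perturbation} Randomness enters only through Lemma~\ref{lem:escape}, which says that the iterates do not linger near an unstable point. Every other step is deterministic, so Theorem~\ref{thm:many} also applies to any noiseless run with that property. In Theorem~\ref{thm:one}, a logarithmic barrier keeps the oscillation alive instead.

\paragraph{Irregular Oscillations} With several eigenvalues at the edge, the oscillations look chaotic \citep{dnl} and need not die out \citep{berthier}. Theorem~\ref{thm:many} bounds their size and Corollary~\ref{cor:cov} identifies their average, without describing individual cycles.

\section{Future Work}

We do not know whether the rate $\sqrt\gamma$ is optimal for degenerate flows. The constants in Theorem~\ref{thm:many} depend on the dimension and on the smallest nonzero eigenvalue of $H$, while those in Theorem~\ref{thm:one} do not. A theorem for several eigenvalues without these dependences remains open, as does the case of minibatch noise, which is much larger than the noise allowed here.

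\appendix

\section{Notation}

For a symmetric $3$-tensor $T$, the contractions $T(a)$, $T(a,b)$ and $T(a,b,c)$ are a matrix, a vector and a scalar. For a symmetric matrix $X$, the vector $T[X]$ has entries $\sum_{j,k}T_{ijk}X_{jk}$. Matrices carry the operator norm and the trace inner product. Positive constants $c,C$ may change between lines.

\section{Toy Models}\label{sec:toy}

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
Up to errors of size at most $\sigma$, the updates are $x_{t+1}=-y_t^2x_t$ and $y_{t+1}=y_t+\epsilon^2-y_tx_t^2$. Let $t_*\ge1$ be the first time that $|x_t|>\epsilon/2$ or $y_t\ge1+\chi$. Before $t_*$ the increments of $y$ lie in $[\epsilon^2/2,2\epsilon^2]$. Hence $t_*\le3\epsilon^{-2}$, and at most $2\chi\epsilon^{-2}+1$ indices $j<t_*$ have $y_j>1$. Any product of distinct factors $y_j^2$ with $j<t_*$ is therefore at most
\[
A:=2e^{4\chi^2/\epsilon^2}\le2\min\big(\sigma^{-0.04},e^{0.04/\epsilon^2}\big).
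\]
The noise contributes at most $3\epsilon^{-2}\sigma A\le6\epsilon^{1.84}\le\epsilon/4$ to $|x_{t_*}|$.

The initial value contributes $|x_0|\prod_{j<t_*}y_j^2$. If no factor exceeds $1$, the product is at most $y_0^2\le1/2$. Otherwise $y$ has crossed $[\epsilon/2,1/2]$, so at least $\epsilon^{-2}/5$ factors are at most $1/4$, and the product is at most $4^{-\epsilon^{-2}/5}A\le1/2$. Thus $|x_{t_*}|\le\epsilon/2$, which forces $y_{t_*}\ge1+\chi$. Finally $S\ge\partial_x^2L=1+y^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
Near the origin, $\nabla L\cdot u$ vanishes on $\{x=0\}$ and its $x$-derivative is close to $2$. So $\mathcal M$ is locally $\{x=0,\,y\le0\}$, and $\td_t\equiv0$. There $H_t=\mathrm{diag}(2,1)$, $\nabla S_t=e_y$, $\alpha_t=\epsilon^2$ and $T_t(e_y,e_y)=0$, which gives the assumptions and $\Lambda\equiv0$.

While $|x_t|\le1/2$, the updates are $x_{t+1}=-(1+y_t+x_t^2)x_t$ and $y_{t+1}=\epsilon^2-x_t^2/2$. By induction $y_t\ge-x_t^2/2$ and $|x_{t+1}|\ge(1+x_t^2/2)|x_t|$. Hence $x_{t+1}^{-2}\le x_t^{-2}-1/2$, and the claim follows from $x_0^{-2}=\epsilon^{-2}$.
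\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:one}}

We use one result of \citep{dnl}, their first-order approximation of the constrained update. It concerns a single step, so it can be applied at each time in turn.

\begin{lemma}[\citep{dnl}]\label{lem:dagger}
Under Assumption~\ref{as:dnl} and for small $\epsilon$, we have $S(\td_t)=2$ and
$\td_{t+1}=\td_t-\nabla L_t-\frac12\delta_t^2\nabla S_t^\perp+O(\epsilon^4)$.
\end{lemma}

By smoothness and the eigengap, $u_t$ and $T_t$ then change by $O(\epsilon^2)$ per step.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Choose $(b_t)$ with $\sum_{t<\TT}\omega_t\le K$. Then $b_t=\Theta(\epsilon^2)$. Let $w_t:=P_t^\perp v_t$ and $y_t:=\nabla S_t^\perp\cdot w_t$, and define
\[
E_t:=\norm{w_t}^2+\phi_{b_t}(x_t),\qquad\phi_b(x):=\tfrac12\big(x^2-b\log(x^2/b)\big)\ge b/2 .
\]
The initial conditions give $E_0\le C_0\epsilon^2$ with $C_0=C_0(K)$. We prove by induction that $E_t\le M\epsilon^2$, for a constant $M=M(K)$ fixed below. This bound gives $\norm{v_t}=O(\epsilon)$ and $|x_t|=\Theta(\epsilon)$, and so the first part of the theorem. In the induction, $O(\cdot)$ may depend on $M$ but $C$ does not.

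\emph{One step.} Assume the bound up to time $t$, and drop that index. Taylor expansion and Lemma~\ref{lem:dagger} give
\[
v_{t+1}=(I-H)v-\tfrac12T(v,v)+\tfrac12\delta_t^2\nabla S^\perp+O(\epsilon^3).
\]
With $m:=T(u,u,u)$, the two components are
\begin{align}
x_{t+1}&=-(1+y)x-\tfrac12\big(mx^2+T(u,w,w)\big)+O(\epsilon^3),\label{eq:x}\\
w_{t+1}&=(I-H)w+\tfrac12(\delta_t^2-x^2)\nabla S^\perp-P^\perp\big(xT(u,w)+\tfrac12T(w,w)\big)+O(\epsilon^3).\label{eq:w}
\end{align}
The function $\phi_b$ is even, $\phi_b'(x)=x-b/x$, and $\phi_b''=O(1)$ where $|x|=\Theta(\epsilon)$. Therefore
\begin{align*}
\phi_b(x_{t+1})&=\phi_b(x)+(x^2-b)y+\tfrac12(x-b/x)\big(mx^2+T(u,w,w)\big)+O(\epsilon^4),\\
\norm{w_{t+1}}^2&=\norm{(I-H)w}^2+(\delta_t^2-x^2)y-2xT(u,w,w)-T(w,w,w)\\
&\qquad+O(\epsilon^2\norm{Hw}+\epsilon^4).
\end{align*}
The terms $x^2y$ cancel in the sum. We use four further bounds.
\begin{itemize}
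\item The spectrum of $H$ on $u^\perp$ lies in $[-\mu_t,2-1/K]$, so $\norm{(I-H)w}^2\le(1+4\mu_t)\norm w^2-\norm{Hw}^2/(2K)$.
\item Assumption~\ref{as:weak} gives $T(w,w,w)=O(\epsilon^2\norm{Hw}+\epsilon^4)$.
\item Since $E_t\ge\sqrt{2b}\,\norm w$, we have $|(\delta_t^2-b)y|\le C\omega_tE_t$.
\item Since $|1-\log r|\le2(r-\log r)$ for $r>0$, we have $|b\,\partial_b\phi_b|\le2\phi_b$. As $\phi_b(x_{t+1})\le2E_t$ for small $\epsilon$, replacing $b_t$ by $b_{t+1}$ costs at most $C\omega_tE_t$.
\end{itemize}
Together they give
\begin{gather*}
E_{t+1}\le(1+C\omega_t)E_t+\Psi_t-\frac{\norm{Hw}^2}{2K}+O(\epsilon^2\norm{Hw}+\epsilon^4),\\
\Psi_t:=\tfrac12(x-b/x)\big(mx^2+T(u,w,w)\big)-2xT(u,w,w).
\end{gather*}

\emph{Cancelling the odd term.} The quantity $\Psi_t$ is $O(\epsilon^3)$, is odd in $x$, and has gradient $O(\epsilon^2)$ in $(x,w)$. Also $x_{t+1}=-x+O(\epsilon^2)$ and $w_{t+1}=w+O(\norm{Hw}+\epsilon^2)$. Hence
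\[
\Psi_{t+1}=-\Psi_t+O(\epsilon^2\norm{Hw}+\epsilon^4+\epsilon^3\omega_t).
\]
The last error is at most $\omega_tE_t$ for small $\epsilon$. Young's inequality absorbs $\epsilon^2\norm{Hw}$ into $-\norm{Hw}^2/(2K)$, so
\[
E_{t+1}+\tfrac12\Psi_{t+1}\le E_t+\tfrac12\Psi_t+C\omega_tE_t+O(\epsilon^4).
\]
Sum over time. If $c$ and $\epsilon_0$ are small in terms of $M$, the boundary terms and the accumulated errors total at most $\epsilon^2$. Thus $E_{t+1}\le(C_0+1)\epsilon^2+C\sum_{s\le t}\omega_sE_s$. The discrete Gr\"onwall inequality closes the induction with $M:=(C_0+1)e^{CK}$.

\emph{The predicted dynamics.} Under \eqref{eq:nw}, both $T(w,w)$ and $xP^\perp T(u,w)$ are $O(\epsilon^3)$. Put $\tilde v_t:=v_t+\frac14m_tx_t^2u_t=v_t+O(\epsilon^2)$. Then \eqref{eq:x} and \eqref{eq:w} become
\[
\tilde v_{t+1}=\step_t(\tilde v_t)+O(\epsilon^3).
\]
The linear part of $\step_t$ has norm at most $1+\mu_t$, and the other terms are constant or quadratic. So $\step_t$ is $(1+O(\epsilon))$-Lipschitz on a ball of radius $O(\epsilon)$. By induction, $\norm{\tilde v_t-v_t^\star}=O(\epsilon^2)$ for $0\le t-s\le K/\epsilon$, which is the deviation estimate. The other two follow from
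\[
S(\theta_t)=2+\nabla S_t\cdot v_t+O(\epsilon^2),\qquad L(\theta_t)=L(\td_t)+\tfrac12v_t^\top H_tv_t+O(\epsilon^3).\qedhere
\]
\end{proof}

\subsection{Properties of the Stable Valley and the Central Flow}

\begin{proof}[Proof of Lemma~\ref{lem:sard}]
Consider the smooth function $\Phi(z,V):=\tr(V^\top H(z)V)$ on $\Gamma\times\{V\in\mathbb R^{d\times d}:\tr V^\top V=1\}$. If $\eta$ is not regular, some multiplier $\Sigma$ of trace one has $P_zT_z[\Sigma]=0$. For $V=\Sigma^{1/2}$ we also have $H(z)V=(2/\eta)V$. These two identities say that $(z,V)$ is a critical point of $\Phi$ with value $2/\eta$. By Sard's theorem the critical values have measure zero.
\end{proof}

From now on $\eta$ is regular. We absorb it into $g$ and $h$, so that $\eta=1$. Since $\K$ is locally compact, there is a compact $\Cc'\subset\K$ that contains all points of $\K$ within some positive distance of $\Cc$. Let $\Uc$ be a small compact neighborhood of $\Cc'$ in $\mathbb R^d$, around which $\pi$ is smooth. Let $\lambda_0\in(0,1]$ be a lower bound for the nonzero eigenvalues of $H$ on $\pi(\Uc)$. Uniformly over $z,p\in\pi(\Uc)$ we have $P_p(z-p)=z-p+O(\norm{z-p}^2)$, and so
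\begin{equation}\label{eq:taylor}
T_p\big(P_p(z-p)\big)=D(p)-D(z)+O(\norm{z-p}^2).
\end{equation}
Throughout, $\gamma$ is sufficiently small, and hence so are $\epsilon$ and $\sigma$.

\begin{lemma}[Interior Points]\label{lem:interior}
There are $C,r_1>0$ such that:
\begin{enumerate}
\item[(a)] $\tr\Sigma\le C\norm{P_zT_z[\Sigma]}$ for every multiplier $\Sigma$ at every $z\in\Cc'$.
\item[(b)] If $z\in\Gamma$ is within $r_1$ of $\Cc'$, $0<r\le r_1$ and $D(z)\succeq-rI$, then some $z^\circ\in\K$ has $\norm{z^\circ-z}\le Cr$ and $D(z^\circ)\succeq rI$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from regularity, because the pairs $(z,\Sigma)$ with $\tr\Sigma=1$ form a compact set.

For (b), by compactness it suffices to work near one $z_*\in\Cc'$. The vectors $P_{z_*}T_{z_*}[\Sigma]$, for multipliers of trace one, form a compact convex set that omits $0$. By separation, some tangent vector $w$ has $T_{z_*}(w,v,v)\le-5\norm v^2$ for all $v\in\ker D(z_*)$. Since $D(z_*)\succeq0$, we get $bD(z_*)-T_{z_*}(w)\succeq4I$ for a large enough $b$. By continuity, $bD(z)-T_z(P_zw)\succeq3I$ near $z_*$. Let $z^\circ:=\pi(z+rP_zw)=z+rP_zw+O(r^2)$. For small $r$,
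\[
D(z^\circ)=(1-br)D(z)+r\big(bD(z)-T_z(P_zw)\big)+O(r^2)\succeq rI.\qedhere
\]
\end{proof}

\begin{lemma}[Descent Lemma for the Central Flow]\label{lem:flow}
Let $p$ be a central flow in $\Cc'$ and let $\nu:=\frac12P_pT_p[\Sigma]$. For almost every $\tau$, we have $\norm{\dot p}\le C$, $\frac d{d\tau}h(p)=-\norm{\dot p}^2$, and
\begin{equation}\label{eq:normal}
\ip{\nu,z-p}\le C\big([\lambda_{\max}(H(z))-2]_++\norm{z-p}^2\big)\qquad\text{for all }z\in\pi(\Uc).
\end{equation}
\end{lemma}

\begin{proof}
Pair \eqref{eq:taylor} with $\Sigma$ and use $D(p)\Sigma=0$. This gives \eqref{eq:normal} with $C\tr\Sigma$ in place of $C$. Taking $z=p(\tau')$ and letting $\tau'\to\tau$ from both sides gives $\ip{\nu,\dot p}=0$. Since $f(p)=-\dot p-\nu$, we get $\ip{f(p),\dot p}=-\norm{\dot p}^2$ and $\norm{\dot p}^2+\norm\nu^2=\norm{f(p)}^2\le C$. Lemma~\ref{lem:interior}(a) then gives $\tr\Sigma\le C$.
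\end{proof}

\subsection{Proof of Theorem~\ref{thm:many} and Its Corollaries}

For $\theta=z+x\in\Uc$ and $p\in\K\cap\Uc$, define
\begin{gather*}
q:=\norm x^2+\epsilon^2,\qquad F:=\tfrac12T_z(x,x)+\epsilon^2\nabla h(z),\\
W_p(\theta):=\norm{z-p}^2+\tfrac12\norm x^2+\tfrac12\ip{F,x}+\epsilon^2 .
\end{gather*}
Because $\norm F=O(q)$ and $\Uc$ is small, $W_p(\theta)$ is comparable to $\norm{z-p}^2+q$, and hence to $\norm{\theta-p}^2+\epsilon^2$. The proof rests on four lemmas, which are proved in Appendix~\ref{sec:aux}.

\begin{lemma}[Energy]\label{lem:energy}
Let $\theta^+=z^++x^+$ follow $\theta\in\Uc$ under \eqref{eq:pgd}, for any value of the noise. Then
\begin{align}
z^+&=z-P_zF+O(q^{3/2}),\qquad x^+=(I-H(z))x-(I-P_z)F+O(q^{3/2}),\label{eq:zx}\\
\norm{x^+}^2&+\ip{F^+,x^+}=\norm x^2+\ip{F,x}-x^\top H(z)D(z)x+O\big(q\norm{D(z)x}+q^2\big).\label{eq:xenergy}
\end{align}
Moreover, for every $p\in\K\cap\Uc$,
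\begin{equation}\label{eq:energy}
W_p(\theta^+)\le(1+Cq)W_p(\theta)-\tfrac{\lambda_0}4x^\top D(p)x-2\epsilon^2\ip{z-p,f(z)} .
\end{equation}
\end{lemma}

\begin{lemma}[Budget]\label{lem:budget}
Let $r\ge\epsilon$ be small, $\dist(\theta_s,\Cc')\le r$ and $N\le r/\epsilon^2$. Then $\norm{\theta_t-\theta_s}\le Cr$ for $s\le t\le s+N$, and $\sum_{t=s}^{s+N-1}q_t\le Cr$.
\end{lemma}

\begin{lemma}[Escape]\label{lem:escape}
There is $c_1\in(0,1]$ with the following property. Let $0<\kappa\le1$ and $n:=\lceil12\log(1/\sigma)/\kappa\rceil+1$. Let $\mathcal G$ be the event that no $t\le2/\sigma$ satisfies all of
\[
\theta_t\in\Uc,\qquad S(\theta_t)\ge2+\kappa,\qquad\max_{0\le j\le n}\norm{\theta_{t+j}-\theta_t}\le c_1\kappa .
\]
Then $\mathbb P(\mathcal G)\ge1-\sigma$.
\end{lemma}

\begin{lemma}[Return]\label{lem:return}
There are constants $a\in(0,1]$ and $R\ge\max(K,1)$ such that the following holds on $\mathcal G$, with $r:=R\gamma$ and $\kappa:=ar$. If $s\le1/\sigma$ and $\dist(\theta_s,\Cc')\le r$, then for some $t\in[s+n,s+r/\epsilon^2]$ there is a point of $\K$ within $r$ of $\theta_t$.
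\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
We work on $\mathcal G$. Let $\TT:=\lfloor\bar\tau\epsilon^{-2}\rfloor\le1/\sigma$ and $p_t:=p(\epsilon^2t)$. Call the run \emph{confined} on an interval if, for all $s\le s'$ in it,
\begin{equation}\label{eq:confined}
\dist(\theta_s,\Cc')\le C_1\gamma,\qquad\sum_{t=s}^{s'-1}q_t\le C_1\big(\gamma+\epsilon^2(s'-s)\big).
\end{equation}
The constant $C_1$ is fixed in Step 2 and depends only on Lemmas~\ref{lem:budget} and~\ref{lem:return}.

\emph{Step 1: confinement implies tracking.} Suppose the run is confined on $[0,t']$ with $t'\le\TT$. Let $V_t:=W_{p_t}(\theta_t)$. For $t<t'$,
\[
V_{t+1}-W_{p_t}(\theta_{t+1})=2\int_{\epsilon^2t}^{\epsilon^2(t+1)}\ip{z_{t+1}-p(\tau),f(p(\tau))+\nu(\tau)}\,d\tau .
\]
Here $z_{t+1}-p(\tau)=z_t-p_t+O(q_t)$, and $f$ is Lipschitz. So the $f$ term equals $2\epsilon^2\ip{z_t-p_t,f(z_t)}+O(\epsilon^2V_t)$. By \eqref{eq:normal} and \eqref{eq:confined}, the $\nu$ term is at most $C\epsilon^2(\gamma+V_t)$. Adding \eqref{eq:energy} gives
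\[
V_{t+1}\le(1+Cq_t)V_t+C\epsilon^2\gamma .
\]
Since $\sum_{t<t'}q_t\le C$ and $V_0=O(\gamma^2)$, we get $V_t=O(\gamma)$. Thus $\norm{\theta_t-p_t}\le C\sqrt\gamma$ for $t\le t'$.

\emph{Step 2: confinement.} We construct times $s_0=0<s_1<\cdots$ such that $\dist(\theta_{s_i},\Cc')\le r$ whenever $s_i\le\TT$. This holds for $i=0$. Given $s_0,\dots,s_i\le\TT$, let $s_{i+1}$ be the time supplied by Lemma~\ref{lem:return}.

Lemma~\ref{lem:budget} applies to each window $[s_j,s_{j+1}]$ with $j\le i$. An interval of length $l$ overlaps at most $2+l/n$ windows, and $r/n\le R^2\epsilon^2$. So the run is confined on $[0,s_{i+1}]$, with $C_1$ independent of $i$. If $s_{i+1}>\TT$ we stop. Otherwise Step 1 puts $\theta_{s_{i+1}}$ within $C\sqrt\gamma$ of $\Cc$. The point of $\K$ from Lemma~\ref{lem:return} then belongs to $\Cc'$, and the construction continues.

Hence the run is confined on $[0,\TT]$. This gives the stability bound, Weyl's inequality gives the sharpness bound, and Step 1 gives the deviation bound. For the rest of the proof, $p$ is nondegenerate.

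\emph{Step 3: distance to the active manifold.} Near the path of $p$, the top $k$ eigenvalues of $H(z)$ are uniformly separated from the others. Let $\Pi(z)$ be their spectral projection and $U(z)$ a smooth local orthonormal frame of its range. In this neighborhood, define
\[
\N:=\{z\in\Gamma:U^\top D(z)U=0\}\subset\K .
\]
On $\N$ the defining map has differential $w\mapsto-U^\top T_z(w)U$, which is surjective by nondegeneracy. So $\N$ is a submanifold, and its normal space within $\Gamma$ is $\{P_zT_z[UXU^\top]:X=X^\top\}$. On $\N$ we can therefore write, uniquely and smoothly,
\[
f=\bar f-\tfrac12PT[\bar\Sigma],\qquad\bar f\text{ tangent to }\N,\qquad\bar\Sigma=\Pi\bar\Sigma\Pi\text{ symmetric}.
\]
Since $p$ lies in $\N$, we have $\dot p=-\bar f(p)$ and $\Sigma=\bar\Sigma(p)$. By continuity, $\bar\Sigma\succeq c\Pi$ near the path.

Let $\bar z_t$ be the point of $\N$ nearest to $z_t$, and let $e_t:=z_t-\bar z_t$. By Step 1, $\norm{e_t}=O(\sqrt\gamma)$. With $U,P,T$ evaluated at $\bar z_t$, let $Y:=U^\top T(Pe_t)U$. The vector $Pe_t=e_t+O(\norm{e_t}^2)$ is normal to $\N$, so $\norm Y\ge c\norm{e_t}$. By \eqref{eq:taylor} and \eqref{eq:confined}, $Y\preceq\beta I$ with $\beta=C\gamma$. Since $\beta I-Y\succeq0$ and $U^\top\bar\Sigma U\succeq cI$,
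\[
-\ip{e_t,f(z_t)}=\tfrac12\ip{Y,U^\top\bar\Sigma U}+O(\norm{e_t}^2)\le C\gamma-c\norm{e_t}.
\]
The right side is nonpositive once $\norm{e_t}\ge C_2\gamma$, for a suitable $C_2$.

Let $\bar V_t:=W_{\bar z_t}(\theta_t)$. As $\bar z_{t+1}$ is a nearest point, $\bar V_{t+1}\le W_{\bar z_t}(\theta_{t+1})$. If $\norm{e_t}\ge C_2\gamma$, then \eqref{eq:energy} gives $\bar V_{t+1}\le(1+Cq_t)\bar V_t$. Otherwise \eqref{eq:zx} and \eqref{eq:confined} give $\bar V_{t+1}=O(\gamma^2)$. Since $\bar V_0=O(\gamma^2)$ and $\sum q_t\le C$, we conclude that $\norm{e_t}=O(\gamma)$ for all $t\le\TT$.

\emph{Step 4: motion along the active manifold.} Let $x_t^\circ:=(I-\Pi(z_t))x_t$. The nonzero eigenvalues of $H(z_t)$ outside the top $k$ lie in $[\lambda_0,2-c]$. By \eqref{eq:zx}, $\norm{x_{t+1}^\circ}\le(1-c)\norm{x_t^\circ}+Cq_t$, so $\sum_{t\le\TT}\norm{x_t^\circ}\le C$.

At $z_t$, the derivative of the projection onto $\N$ is within $O(\gamma)$ of the tangent projection of $\N$ at $\bar z_t$. The latter annihilates $T_{\bar z_t}(v,v)$ for $v=\Pi(\bar z_t)x_t$, and $\norm{x_t-v}\le\norm{x_t^\circ}+C\gamma\norm{x_t}$. So \eqref{eq:zx} gives
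\[
\bar z_{t+1}=\bar z_t-\epsilon^2\bar f(\bar z_t)+O\big(\gamma q_t+\gamma\norm{x_t^\circ}\big).
\]
These errors sum to $O(\gamma)$, while $p_{t+1}=p_t-\epsilon^2\bar f(p_t)+O(\epsilon^4)$. Gr\"onwall's inequality gives $\norm{\bar z_t-p_t}=O(\gamma)$. Finally $\theta_t=\bar z_t+e_t+x_t=p_t+O(\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
Consider any sequence of runs confined on $[0,\bar\tau\epsilon^{-2}]$, with $\gamma\to0$. For $t=\lfloor\tau/\epsilon^2\rfloor$, put $z^\epsilon(\tau):=z_t$ and $\Sigma^\epsilon(\tau):=\epsilon^{-2}x_tx_t^\top$. By \eqref{eq:zx} and \eqref{eq:confined},
\[
\norm{z^\epsilon(\tau')-z^\epsilon(\tau)}+\int_\tau^{\tau'}\tr\Sigma^\epsilon\le C(\gamma+\tau'-\tau)\qquad(\tau\le\tau').
\]
Along a subsequence, $z^\epsilon$ therefore converges uniformly to a Lipschitz curve $\hat p$ in $\Cc'$, and $\Sigma^\epsilon d\tau$ converges weakly to $\Sigma\,d\tau$ with $\Sigma\succeq0$ bounded. Summing the first equation of \eqref{eq:zx} shows that $(\hat p,\Sigma)$ satisfies \eqref{eq:flow}.

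Summing \eqref{eq:xenergy} gives $\sum_tx_t^\top H(z_t)D(z_t)x_t=O(\gamma)$, so $\int\ip{H(\hat p)D(\hat p),\Sigma}\,d\tau=0$. Both matrices are positive semidefinite, so $HD\Sigma=0$ almost everywhere. The range of $\Sigma$ is normal to $\Gamma$ because each $x_t$ is. The matrix $D$ preserves the normal space and $H$ is injective on it, so $D\Sigma=0$. Thus $\hat p$ is a central flow with multiplier $\Sigma$.

In the corollary, $\hat p=p$ by Theorem~\ref{thm:many}. The loss formula follows from $L(\theta_t)=\frac12x_t^\top H(z_t)x_t+\epsilon^2h(z_t)+O(q_t^{3/2})$ and $\frac12\ip{H,\Sigma}=\tr\Sigma/\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kkt}]
Take $\Cc=\Cc'=\K$. Step 2 above then does not need Step 1, so on $\mathcal G$ the run is confined on $[0,1/\sigma]$. Apply the preceding proof to such runs, with $\sigma=\epsilon^4$ and a fixed starting point in $\K$. It shows that a central flow of any finite duration starts from every point of $\K$.

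Consider the points of $\K$ at distance at least $\varrho/2$ from all KKT points. By compactness and Lemma~\ref{lem:interior}(a), $\norm{f+\frac12PT[\Sigma]}\ge m_0>0$ at these points for all multipliers. By Lemma~\ref{lem:flow}, a central flow spends time at most $J:=(\max_\K h-\min_\K h)/m_0^2$ among them.

Take $\bar\tau:=1+3J/\varrho$. Split the first $\TT$ steps into at most $3\epsilon^2\TT/\bar\tau$ segments, each of length at most $\bar\tau\epsilon^{-2}$. By Step 1, each segment stays within $C\sqrt\gamma$ of a central flow started at the point of $\K$ nearest to its first iterate. If an iterate is farther than $\varrho$ from all KKT points, then for small $\gamma$ the flow is farther than $\varrho/2$ throughout the corresponding interval of length $\epsilon^2$. So each segment has at most $J\epsilon^{-2}$ such iterates, and the total is at most $3J\TT/\bar\tau\le\varrho\TT$.
\end{proof}

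\subsection{Proof of Auxiliary Lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Write $H=H(z)$ and $D=D(z)$. Since $\sigma\le q^{3/2}$, Taylor expansion gives
\[
\theta^+=z+(I-H)x-F+O(q^{3/2}).
\]
The vector $(I-H)x=-x+Dx$ is normal at $z$. So $\pi$ maps $z+(I-H)x$ to $z$, and its derivative there is $P_z+O(\norm x)$. This proves \eqref{eq:zx}. Squaring the equation for $x^+$ and using $(I-H)^2=I-HD$,
\[
\norm{x^+}^2=\norm x^2-x^\top HDx+2\ip{F,x}+O(q\norm{Dx}+q^2).
\]
The function $\ip{F,x}$ is odd in $x$ and has gradient $O(q)$ in $(z,x)$. Also $z^+=z+O(q)$ and $x^+=-x+O(\norm{Dx}+q)$. Hence $\ip{F^+,x^+}=-\ip{F,x}+O(q\norm{Dx}+q^2)$. Adding the two identities proves \eqref{eq:xenergy}.

Let $e:=z-p$, $W:=W_p(\theta)$ and $G:=x^\top D(p)x\ge0$. By \eqref{eq:zx}, and by \eqref{eq:taylor} with $z$ and $p$ exchanged,
\begin{align*}
\norm{z^+-p}^2-\norm e^2&=-T_z(P_ze,x,x)-2\epsilon^2\ip{e,f(z)}+O(q^{3/2}\norm e+q^2)\\
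&=x^\top Dx-G-2\epsilon^2\ip{e,f(z)}+O(qW).
\end{align*}
Add half of \eqref{eq:xenergy} and use $D-\frac12HD=\frac12D^2$:
\begin{equation}\label{eq:almost}
W_p(\theta^+)-W\le-G+\tfrac12\norm{Dx}^2+Cq\norm{Dx}-2\epsilon^2\ip{e,f(z)}+CqW .
\end{equation}
Let $x':=(I-P_p)x=x+O(\norm e\norm x)$. The matrix $D(p)\succeq0$ preserves the normal space at $p$, and its spectrum there lies in $[0,2-\lambda_0]$. So $\norm{D(p)x'}^2\le(2-\lambda_0)G$, and therefore
\[
\norm{Dx}\le\sqrt{(2-\lambda_0)G}+C\norm e\norm x .
\]
By Young's inequality, $\frac12\norm{Dx}^2+Cq\norm{Dx}\le(1-\lambda_0/4)G+C(\norm e^2\norm x^2+q^2)$. The last term is $O(qW)$. Substituting in \eqref{eq:almost} proves \eqref{eq:energy}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Apply Lemma~\ref{lem:interior}(b) at a point of $\Cc'$ nearest to $\theta_s$. This gives $p\in\K$ with $D(p)\succeq rI$ and $\norm{\theta_s-p}\le Cr$. Let $W_t:=W_p(\theta_t)$, so that $W_s\le Cr^2$. As long as $\theta_t\in\Uc$ and $W_t\le cr$, for a small constant $c$, inequality \eqref{eq:energy} gives
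\[
W_{t+1}\le W_t-\tfrac{\lambda_0}8r\norm{x_t}^2+C\epsilon^2\sqrt{W_t}.
\]
In particular $\sqrt{W_{t+1}}\le\sqrt{W_t}+C\epsilon^2$. Since $N\epsilon^2\le r$, induction gives $W_t\le Cr^2$ on the whole window, and for small $r$ this preserves both conditions. Summing the displayed inequality gives $r\sum\norm{x_t}^2\le Cr^2$. Adding $N\epsilon^2\le r$ gives the bound on $\sum q_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Fix $t$. Condition on the past, with $\theta_t\in\Uc$ and $S(\theta_t)\ge2+\kappa$, and on all $\zeta_j$ with $j>t$. The symmetric matrix $A:=I-\nabla^2L(\theta_t)$ has an eigenvalue of modulus at least $1+\kappa$. Divide $(1+\kappa/2,1+\kappa)$ into $d$ equal open intervals. One of them, $(\lambda_*,\lambda_*+\frac\kappa{2d})$, contains the modulus of no eigenvalue. Split $\mathbb R^d=\mathcal E_+\oplus\mathcal E_-$ into the eigenspaces with modulus above and below this interval, and fix a unit vector $v\in\mathcal E_+$.

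Suppose two values $\zeta,\zeta'$ of $\zeta_t$ differ by a multiple of $v$, and both runs stay within $c_1\kappa$ of $\theta_t$ for $n$ steps. Their difference $\Delta_j$ at time $t+j$ satisfies $\Delta_1=\sigma(\zeta-\zeta')$ and $\Delta_{j+1}=(A+Q_j)\Delta_j$, with $\norm{Q_j}\le Cc_1\kappa$. Choose $c_1$ so that $\norm{Q_j}\le\kappa/(8d)$. Let $\Delta_j^\pm$ be the components in $\mathcal E_\pm$. If $\norm{\Delta_j^-}\le\norm{\Delta_j^+}$, then $\norm{Q_j\Delta_j}\le\frac\kappa{4d}\norm{\Delta_j^+}$, and so
\[
\norm{\Delta_{j+1}^+}\ge\big(\lambda_*+\tfrac\kappa{4d}\big)\norm{\Delta_j^+}\ge\norm{\Delta_{j+1}^-}.
\]
Since $\Delta_1^-=0$ and $1+\kappa/2\ge e^{\kappa/3}$, induction gives
\[
2\ge\norm{\Delta_n}\ge(1+\kappa/2)^{n-1}\sigma\norm{\zeta-\zeta'}\ge\sigma^{-3}\norm{\zeta-\zeta'}.
\]
So the values of $\zeta_t$ for which the run stays close meet each line parallel to $v$ in a set of diameter at most $2\sigma^3$. By Fubini's theorem they have probability at most $C\sigma^3$. A union bound over $t\le2/\sigma$ gives $\mathbb P(\mathcal G^c)\le C\sigma^2\le\sigma$.
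\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
We choose $a$, then an integer $B$, then $R$, and finally take $\gamma$ small. The constants $C$ below depend on none of these. Let $N:=2Bn$. Since $n\le14\log(1/\sigma)/(ar)$, we have $N\epsilon^2\le28Br/(aR^2)$. We take $R^2\ge28B/a$, so that Lemma~\ref{lem:budget} applies to $[s,s+N]$.

Among the $B$ consecutive blocks of length $2n$ in this window there is one, say $[s',s'+2n)$, on which $\sum q_j\le Cr/B$. By \eqref{eq:zx}, $z_j$ moves by at most $Cr/B$ over $[s',s'+2n]$.

Next we bound the oscillation pointwise. Throughout the window, $\norm{x_j}\le Cr$ and $z_j$ is within $Cr$ of $\Cc'$, so $\norm{I-H(z_j)}\le1+Cr$. By \eqref{eq:zx}, $\norm{x_{j+1}}\le(1+Cr)\norm{x_j}+C\epsilon^2$, and hence $q_{j+1}\le(1+Cr)q_j$. Set $t:=s'+n$ and let $j\in[t,t+n]$. Then $q_j\le Cq_{j-i}$ for $1\le i\le\lceil1/r\rceil$, and the indices $j-i$ lie in the block because $\lceil1/r\rceil\le n$. Averaging over $i$ gives $q_j\le Cr^2/B$. Therefore
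\[
\sqrt{q_t}+\max_{0\le j\le n}\norm{\theta_{t+j}-\theta_t}\le Cr/\sqrt B\le c_1\kappa
\]
once $B$ is large in terms of $a$.

On $\mathcal G$ this forces $S(\theta_t)<2+\kappa$. Since $\norm{\nabla^2L(\theta_t)-H(z_t)}\le C\sqrt{q_t}\le C\kappa$, we get $D(z_t)\succeq-C\kappa I$. By Lemma~\ref{lem:interior}(b) and $\norm{x_t}\le\kappa$, some point of $\K$ is within $C\kappa=Car$ of $\theta_t$. Choosing $a\le1/C$ completes the proof.
\end{proof}

\end{document}
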